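# Optimal Guaranteed Risks for Large Margin Multi-Category Classifiers in Terms of an Arbitrary γ-Ψ-dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of a large margin classifier with $Q$ categories can be measured by many γ-Ψ-dimensions, one for each family Ψ of ways to split the categories in two. Guermeur (2007) bounded the risk in terms of one of them, the margin Natarajan dimension. We determine, up to a universal constant, the best bound that each of them supports.

The answer depends on Ψ through one number τ, the value of a covering linear program. For a class of dimension $d$ and a sample of size $m$, a risk equal to $r$ exceeds the empirical margin risk by at most a constant times $\sqrt{rd\ln(e\tau/r)/m}$. A matching lower bound holds for every Ψ once $d\ge 2+\log_2Q$, and for the Natarajan family once $d\ge3$. Thus a γ-Ψ-dimension gives bounds free of $Q$ exactly when τ stays bounded. Moreover, the costs $\ln\tau$ and $\ln(1/r)$ add, whereas a reduction to the bi-class case multiplies them. The upper bound is uniform in the margin parameter γ, needs no bound on the outputs, and uses the dimension only on the training sample and at the optimal scale $\gamma/2$.

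**Keywords:** multi-class discriminant analysis, large margin classifiers, γ-Ψ-dimensions, fractional covers, partial concept classes, multi-class SVMs

## 1. Introduction

Two extensions of the Vapnik-Chervonenkis (VC) dimension underlie the theory of large margin multi-category classifiers. The fat-shattering dimension handles real-valued outputs (Kearns and Schapire, 1994; Alon et al., 1997; Bartlett, 1998). The Ψ-dimensions handle several categories (Ben-David et al., 1995). Guermeur (2007) merged them into the γ-Ψ-dimensions. His master theorem (Theorem 40) concerns functions with values in $[-M,M]^Q$. It bounds the difference between the risk $R(g)$ and the empirical margin risk $R_{\gamma,m}(g)$, with probability $1-\delta$, by a term of order

$$
\sqrt{\frac1m\left(d\,\ln\frac{mQM}{\gamma d}\,\ln\frac{mQM}{\gamma}+\ln\frac{2M}{\gamma\delta}\right)}, \tag{1}
$$

where $d$ is the margin Natarajan dimension at scale $\gamma/24$. Later multi-class studies refined the metric entropy bounds and introduced chaining (Guermeur, 2017, 2020; Musayeva et al., 2019). They work with fat-shattering dimensions, or with the graph and Natarajan families.

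More is known in the bi-class case. Tight margin bounds are available for halfspaces (Larsen and Schalburg, 2025) and for voting classifiers with no empirical margin error (Høgsgaard, 2026). For general real-valued classes, uniform convergence was obtained at the optimal scale by Aiyer et al. (2026), and then at the optimal scale and rate by Alon et al. (2026). Zou (2026) proved the rate $\sqrt{d/m}$ for partial concept classes.

These results leave open the question that is specific to the multi-class case: what does the choice of Ψ cost? We attach to Ψ a *separation index* $\tau\in[1,Q-1]$ and prove that

$$
R(g)\le R_{\gamma,m}(g)+C\sqrt{\frac{R(g)}m\left(d\,\ln\frac{e\tau}{R(g)}+\ln\frac1\delta\right)}, \tag{2}
$$

where $C$ is universal and $d$ is the γ-Ψ-dimension at scale $\gamma/2$, measured on the training sample. We then show that (2) is optimal for each family Ψ separately.

For the Natarajan family, $\tau=Q-1$, and (2) replaces the product of logarithms in (1) with at most $\ln(eQ)$. For a balanced tree of dichotomies the factor is of order $\ln\ln Q$, and for a good error correcting code it is constant. To our knowledge, the role of τ, its additive combination with the risk level, and the matching lower bounds are new. The improvement concerns orders of magnitude: our value of $C$ is large, and we have not tried to optimize it.

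Section 2 sets up the framework and Section 3 defines the separation index. Section 4 contains the combinatorial argument, which takes the place of a generalized Sauer-Shelah lemma. The master theorem is stated in Section 5 and its optimality is proved in Section 6. Section 7 applies it to multi-class SVMs, and Section 8 concludes. Technical lemmas and the symmetrization are in the appendices.

## 2. Margin Risk and γ-Ψ-dimensions

We use the framework of Guermeur (2007), without any assumption of boundedness.

### 2.1 The Learning Problem

Let $\mathcal X$ be a description space and $\mathcal Y=[\![1,Q]\!]$, with $Q\ge2$. The sample $D_m=((X_i,Y_i))_{1\le i\le m}$ consists of independent copies of a pair $(X,Y)$ with unknown distribution $P$. Let $\mathcal G$ be a nonempty class of functions from $\mathcal X$ into $\mathbb R^Q$. As usual, the events considered below are assumed to be measurable.

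**Definition 1 (Margins and risks)** *For $g\in\mathcal G$, let $\Delta g_k(x)=\frac12\left(g_k(x)-\max_{l\ne k}g_l(x)\right)$. For $\gamma>0$, let*

$$
R(g)=P\left(\Delta g_Y(X)\le0\right),\qquad R_{\gamma,m}(g)=\frac1m\left|\{i:\Delta g_{Y_i}(X_i)<\gamma\}\right|.
$$

At most one component of $\Delta g(x)$ is positive. Adding the same function to all the components of $g$ leaves $\Delta g$ unchanged, so the customary constraint $\sum_kg_k=0$ can be ignored.

### 2.2 Capacity Measures

Let Ψ be a family of mappings from $\mathcal Y$ into $\{-1,1,*\}$.

**Definition 2 (γ-Ψ-dimensions, Guermeur, 2007)** *Let $\varepsilon>0$. A finite set $S\subset\mathcal X$ is* ε-Ψ-shattered *if there are $\psi_x\in\Psi$ and $b_x\in\mathbb R$, for $x\in S$, such that for every $s\in\{-1,1\}^S$ some $g\in\mathcal G$ satisfies*

$$
\forall x\in S,\ \exists k:\quad \psi_x(k)=s_x\ \text{ and }\ \Delta g_k(x)\ge\varepsilon+s_xb_x .
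$$

*The supremum of the cardinalities of these sets is denoted by $\Psi\text{-dim}(\Delta\mathcal G,\varepsilon)$.*

Shattering is preserved by passing to a subset and by decreasing ε.

**Definition 3 (Empirical dimension)** *Let $d_m(\gamma)$ be the largest cardinality of a $(\gamma/2)$-Ψ-shattered subset of $\{X_1,\dots,X_m\}$, or $1$ if this cardinality is $0$.*

Thus $1\le d_m(\gamma)\le m$, and $d_m(\gamma)\le\max\left(1,\Psi\text{-dim}(\Delta\mathcal G,\gamma/2)\right)$.

## 3. The Separation Index of a Family Ψ

A mapping ψ *separates* the categories $y$ and $k$ if $\{\psi(y),\psi(k)\}=\{-1,1\}$. We assume throughout that Ψ is a *distinguisher* (Ben-David et al., 1995): any two distinct categories are separated by some $\psi\in\Psi$. The following index makes this property quantitative.

**Definition 4 (Separation index)** *For $y\in\mathcal Y$, define $\tau_y$ by*

$$
\frac1{\tau_y}=\max_\pi\ \min_{k\ne y}\ \pi\{\psi:\psi\text{ separates }y\text{ and }k\},
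$$

*where π ranges over the probability distributions on Ψ. Let $\pi_y$ attain the maximum. The* separation index *of Ψ is $\tau=\max_y\tau_y$.*

Equivalently, $\tau_y$ is the fractional covering number of $\mathcal Y\setminus\{y\}$ by the sets of categories that the mappings ψ separate from $y$. Hence $1\le\tau\le\min(Q-1,|\Psi|)$. By the minimax theorem, there are a category $y_0$ and a distribution ν on $\mathcal Y\setminus\{y_0\}$ such that

$$
\forall\psi\in\Psi,\quad \nu\{k:\psi\text{ separates }y_0\text{ and }k\}\le1/\tau. \tag{3}
$$

The upper bound will use the distributions $\pi_y$, and the lower bound will use ν.

**Example 1** *The usual decomposition schemes have the following indices.*

| Family Ψ | τ |
|---|---|
| One-against-all (graph dimension) | $1$ |
| Thresholds on ordered categories | at most $2$ |
| Columns of a code in which any two rows are separated by a fraction at least κ of the columns | at most $1/\kappa$ |
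| Internal nodes of a full binary tree whose leaves are the categories | height of the tree |
| Binary digits, for $Q$ a power of $2$ | $\log_2Q$ |
| One-against-one (Natarajan dimension) | $Q-1$ |

## 4. Relating the Deviations and the γ-Ψ-dimension

In this section, we fix $\gamma>0$ and a finite sequence of examples $((x_i,y_i))_{i\in\mathcal I}$. The idea is to disclose a function with a large deviation in several rounds, and to count the information that each round costs.

### 4.1 Definitions

For $g\in\mathcal G$, let

$$
\mathrm{Err}(g)=\{i:\Delta g_{y_i}(x_i)\le0\},\qquad \mathrm{Safe}(g)=\{i:\Delta g_{y_i}(x_i)\ge\gamma\}.
$$

For $i\in\mathrm{Err}(g)$, let $k_i(g)$ be the first category that maximizes $g_k(x_i)$ over $k\ne y_i$. Then $\Delta g_{k_i(g)}(x_i)\ge0$.

**Definition 5 (Partial class, see Alon et al., 2021)** *A* partial class *on a finite set $M$ is a family of pairs $(H_1,H_0)$ of disjoint subsets of $M$. It* shatters *$T\subset M$ if, for every $U\subset T$, one of its pairs satisfies $U\subset H_1$ and $T\setminus U\subset H_0$. Its VC dimension is the largest cardinality of a shattered set.*

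Call a set of indexes $T\subset\mathcal I$ *γ-free* if the points $x_i$, $i\in T$, are distinct and form a $(\gamma/2)$-Ψ-shattered set. The rest of the section uses the following hypothesis.

**Hypothesis 6** *The real number $d\ge1$ is such that every γ-free set has at most $d$ elements.*

**Lemma 7** *Let $M\subset\mathcal I$ and $(\psi_i)_{i\in M}\in\Psi^M$. The partial class formed by the pairs*

$$
H_1(g)=\{i\in M\cap\mathrm{Err}(g):\psi_i\text{ separates }y_i\text{ and }k_i(g)\},\qquad H_0(g)=M\cap\mathrm{Safe}(g),
$$

*for $g\in\mathcal G$, has VC dimension at most $d$.*

**Proof** We show that a shattered set $T$ is γ-free. Suppose that $x_i=x_j$ for two distinct indexes of $T$. Some function is safe at both, so $y_i=y_j$. But then no function can err at $i$ and be safe at $j$. The points are therefore distinct.

For $i\in T$ we have $\psi_i(y_i)\ne*$. Set $b_i=\psi_i(y_i)\gamma/2$. In Definition 2 with $\varepsilon=\gamma/2$, the sign $\psi_i(y_i)$ has threshold γ, which the category $y_i$ meets when $i\in H_0(g)$. The opposite sign has threshold $0$, which the category $k_i(g)$ meets when $i\in H_1(g)$. ■

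### 4.2 One Round of Disclosure

Let α be a random variable with finitely many values. Suppose that it determines a function $g_\alpha\in\mathcal G$ and two sets $A\subset\mathrm{Err}(g_\alpha)$ and $B\subset\mathrm{Safe}(g_\alpha)$.

A *message* is a random variable with finitely many values, defined jointly with α, possibly using additional randomness. For a message $W$ and a set $J\subset\mathcal I$ determined by $W$, let

$$
p_i^W=\mathbb P(i\in A\mid W),\qquad q_i^W=\mathbb P(i\in B\mid W),\qquad \mathrm{cf}(W,J)=\mathbb E\sum_{i\in J}p_i^Wq_i^W .
$$

The *conflict* $\mathrm{cf}(W,J)$ is small when $W$ leaves few indexes of $J$ plausible both as errors and as safe points. We write $\mathrm I$ for mutual information, in nats, and set $c_1=640$.

**Lemma 8** *Let $W$ be a message, let $0<V\le n_0$, and let $J$ be a set determined by $W$ with $|J|\le n_0$.*

1. *If $\mathbb E|A\cap J|\le V$, there is a message $W^+$ such that*
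$$
\mathrm I(\alpha;W^+\mid W)\le c_1d\ln(e\tau n_0/V)
$$
*and $\mathrm{cf}(W',J)\le V/64$ for every message $W'$ that determines $(W,W^+)$.*
2. *Suppose that the partial class $\{(\mathrm{Safe}(g),\mathrm{Err}(g)):g\in\mathcal G\}$ has VC dimension at most $D$, with $D\ge1$. If $\mathbb E|B\cap J|\le V$, the same conclusion holds with the information bound $c_1D\ln(en_0/V)$.*

**Proof** For the first part, let $M=A\cap J$ and $\lambda=\min(1,c_1d/V)$. Given $(\alpha,W)$, make the following independent draws. For each $i\in M$, draw $\psi_i$ from $\pi_{y_i}$ conditioned on separating $y_i$ and $k_i(g_\alpha)$. Form $U$ by keeping each element of $M$ with probability λ. Set $W^+=(U,(\psi_i)_{i\in U})$.

Given $(\alpha,W)$, a value of $W^+$ has probability at most $(\lambda\tau)^{|U|}\prod_{i\in U}\pi_{y_i}(\psi_i)$. With $\theta=\lambda V/n_0$, consider the reference distribution

$$
\theta^{|U|}(1+\theta)^{-|J|}\prod_{i\in U}\pi_{y_i}(\psi_i),\qquad U\subset J,
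$$

which depends on $W$ only. The conditional mutual information is at most the expected log-likelihood ratio with respect to any such distribution. Therefore

$$
\mathrm I(\alpha;W^+\mid W)\le\mathbb E|U|\,\ln\frac{\lambda\tau}\theta+\theta n_0\le\lambda V\ln\frac{e\tau n_0}V\le c_1d\ln\frac{e\tau n_0}V .
$$

We turn to the conflict. Consider the partial class of Lemma 7 for $M$ and $(\psi_i)_{i\in M}$, and let

$$
\phi(U)=\max\{|H_0(g)|:g\in\mathcal G,\ U\subset H_1(g)\}.
$$

Since $W'$ determines $W^+$, every value $\alpha'$ of positive probability given $W'$ satisfies $U\subset H_1(g_{\alpha'})$. Hence $|M\cap B(\alpha')|\le\phi(U)$ for all these values. Averaging over $\alpha'$, with the realized set $M$ held fixed, gives $\sum_{i\in M}q_i^{W'}\le\phi(U)$. Since $J$ and $q^{W'}$ are determined by $W'$,

$$
\mathrm{cf}(W',J)=\mathbb E\sum_{i\in M}q_i^{W'}\le\mathbb E\,\phi(U).
$$

If $\lambda=1$, then $U=M$ and $\phi(U)=0$. Otherwise, apply Lemma 16 (Appendix A) with $\eta=1/128$, conditionally on α, $W$ and $(\psi_i)_{i\in M}$. It yields

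$$
\mathbb E\,\phi(U)\le\frac V{128}+\frac{V\ln128}{640}\le\frac V{64}.
$$

For the second part, take $M=B\cap J$, $\lambda=\min(1,c_1D/V)$ and $W^+=U$. No mapping is drawn, so τ disappears from the likelihood ratio. The conflict is bounded in the same way, with the pairs $(M\cap\mathrm{Safe}(g),M\cap\mathrm{Err}(g))$ and with the roles of $p$ and $q$ exchanged. ■

The first part of the lemma supplies the value of $D$ needed in the second.

**Lemma 9** *The partial class $\{(\mathrm{Safe}(g),\mathrm{Err}(g)):g\in\mathcal G\}$ has VC dimension at most $4c_1d\ln(e\tau)$.*

**Proof** Let $T$ be shattered, with $|T|=t\ge1$. Let α be uniform on $\{-1,1\}^T$, let $A=\{i:\alpha_i=1\}$ and $B=T\setminus A$, and choose $g_\alpha$ that errs on $A$ and is safe on $B$. Apply the first part of Lemma 8 with $W$ constant, $J=T$, $n_0=t$ and $V=t/2$. Here $4p_i^{W^+}q_i^{W^+}=1-\mathbb E[\alpha_i\mid W^+]^2$, so Lemma 17 with $u=0$ gives

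$$
t-2c_1d\ln(2e\tau)\le4\,\mathrm{cf}(W^+,T)\le t/32 .
$$

Thus $t\le\frac{64}{31}c_1d\ln(2e\tau)\le4c_1d\ln(e\tau)$. ■

### 4.3 Main Combinatorial Result

Suppose now that $\mathcal I=[\![1,2n]\!]$, the indexes $i$ and $n+i$ forming a pair. For $\alpha\in\{-1,1\}^n$, set $\sigma_i=\alpha_i$ and $\sigma_{n+i}=-\alpha_i$. The indexes with $\sigma_i=-1$ are the *training* indexes and the others are the *ghost* indexes. For $g\in\mathcal G$, define:

- $A(\alpha,g)$, the set of ghost indexes in $\mathrm{Err}(g)$;
- $B(\alpha,g)$, the set of training indexes in $\mathrm{Safe}(g)$;
- $N(\alpha,g)$, the set of training indexes outside $\mathrm{Safe}(g)$.

We omit the arguments when they are clear. Let $c_2=2c_1(1+4c_1)$ and $c_3=32\sqrt{2c_2}$.

**Lemma 10** *Let $K>0$ and $\rho\ge1$ satisfy $n\le\rho K$. Let $u>0$ and $\Lambda=d\ln(e\tau\rho)+u$. If α is uniform on $\{-1,1\}^n$, then*

$$
\mathbb P\left(\exists g\in\mathcal G:\ |A|\le K\ \text{ and }\ |A|-|N|>c_3\sqrt{K\Lambda}\right)\le e^{-u}.
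$$

**Proof** Suppose that the event has probability greater than $e^{-u}$. From now on, let α be uniform on this event, and let $g_\alpha$ be a witness. Put $F=A\cup N$, so that $|F|\le2K$. For random vectors indexed by $\mathcal I$, write $\langle\xi,\xi'\rangle=\mathbb E\sum_i\xi_i\xi_i'$, with associated norm $\|\cdot\|$. Then

$$
\langle\sigma,\mathbf 1_F\rangle=\mathbb E\left(|A|-|N|\right)>c_3\sqrt{K\Lambda}. \tag{4}
$$

For a message $W$, define

$$
\bar\sigma^W=\mathbb E[\sigma\mid W],\quad f^W=\mathbb E[\mathbf 1_F\mid W],\quad v(W)=\|\mathbf 1_F-f^W\|^2,\quad \Gamma(W)=\langle\sigma,\mathbf 1_F-f^W\rangle .
$$

Note that $v(W)=\mathbb E\sum_if_i^W(1-f_i^W)$.

*Step 1: three inequalities.* Every message satisfies

$$
\|\bar\sigma^W\|^2\le4\left(u+\mathrm I(\alpha;W)\right), \tag{5}
$$

$$
\Gamma(W)\le2v(W), \tag{6}
$$

$$
v(W)+\Gamma(W)\le4\,\mathrm{cf}(W,\mathcal I)+\tfrac14\|\bar\sigma^W\|^2. \tag{7}
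$$

Inequality (5) follows from Lemma 17. Inequality (6) follows from $\mathbb E\sum_i|\mathbf 1_F(i)-f_i^W|=2v(W)$.

For (7), fix $i$, drop it and $W$ from the notation, and let $w=\mathbb P(i\in N\mid W)$. Then $f=p+w$ and $q+w=(1-\bar\sigma)/2$. The contribution of $i$ to the left-hand side of (7) is the expectation of

$$
\begin{aligned}
f(1-f)+p-w-\bar\sigma f&=2p(1-2w)-(p-w)^2-\bar\sigma f\\
&=4pq+\bar\sigma(p-w)-(p-w)^2\\
&\le4pq+\bar\sigma^2/4 .
\end{aligned}
$$

*Step 2: refining a message.* For $j\ge0$, let $V_j=2^{1-j}K$ and $S_j=c_2(j+1)^2\Lambda$. Say that $W$ has *level $j$* if

$$
v(W)\le V_j\quad\text{and}\quad4\left(u+\mathrm I(\alpha;W)\right)\le S_j .
$$

Let $W$ have level $j$. Put $J^+=\{i:f_i^W\le1/2\}$ and $J^-=\mathcal I\setminus J^+$. Since $p_i^W\le f_i^W$ and $q_i^W\le1-f_i^W$, both $\mathbb E|A\cap J^+|$ and $\mathbb E|B\cap J^-|$ are at most $2v(W)\le2V_j$. Furthermore, $|J^+|\le4\rho K$ and $|J^-|\le2\sum_if_i^W\le4K$.

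Apply the first part of Lemma 8 to $W$ and $J^+$, with $V=2V_j$ and $n_0=4\rho K$, to obtain $W^+$. Then apply the second part to $(W,W^+)$ and $J^-$, with $V=2V_j$, $n_0=4K$ and the value of $D$ from Lemma 9, to obtain $W^-$. Let $W'=(W,W^+,W^-)$. By the chain rule,

$$
\mathrm I(\alpha;W')-\mathrm I(\alpha;W)\le c_1d\ln(e\tau\rho2^j)+4c_1^2d\ln(e\tau)\ln(e2^j)\le\tfrac12c_2(j+1)\Lambda. \tag{8}
$$

Consequently,

$$
4\left(u+\mathrm I(\alpha;W')\right)\le S_{j+1}\quad\text{and}\quad\mathrm{cf}(W',\mathcal I)\le V_j/16. \tag{9}
$$

The vector $f^{W'}-f^W$ is the conditional expectation of $\mathbf 1_F-f^W$ given $W'$, so its squared norm is at most $V_j$. By (5), (9) and the Cauchy-Schwarz inequality,

$$
\Gamma(W)-\Gamma(W')=\langle\bar\sigma^{W'},f^{W'}-f^W\rangle\le\sqrt{S_{j+1}V_j}. \tag{10}
$$

*Step 3: chaining.* We claim that every message $W$ of level $j$ satisfies

$$
\Gamma(W)\le2\sum_{l\ge j}\sqrt{S_{l+1}V_l}. \tag{11}
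$$

If $S_{j+1}\ge V_j$, which holds for all large $j$, this follows from (6). We proceed by downward induction. Suppose that $S_{j+1}<V_j$, and construct $W'$ as in Step 2. By (5), (7) and (9),

$$
v(W')+\Gamma(W')\le V_j/4+S_{j+1}/4\le V_{j+1}.
$$

If $\Gamma(W')\le0$, then (11) follows from (10). Otherwise $v(W')\le V_{j+1}$, so $W'$ has level $j+1$. Then (11) follows from (10) and the induction hypothesis.

A constant message $W_0$ has level $0$ and satisfies $\|f^{W_0}\|^2\le V_0$. Hence

$$
\langle\sigma,\mathbf 1_F\rangle=\langle\bar\sigma^{W_0},f^{W_0}\rangle+\Gamma(W_0)\le\sqrt{2c_2K\Lambda}\left(1+2\sum_{l\ge0}(l+2)2^{-l/2}\right)\le c_3\sqrt{K\Lambda}.
$$

This contradicts (4). ■

### 4.4 Discussion

The multi-class content of the proof lies in (8). Errors have to be located among all the indexes, which costs $\ln\rho$ each, but only about $d$ of them are disclosed. About $d\ln(e\tau)$ safe points are disclosed, but they lie in the small set $J^-$, so their cost does not involve ρ. This asymmetry is why $\ln\tau$ and $\ln\rho$ are never multiplied.

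Several ingredients have precedents. Measuring information about the split of a double sample is the approach of Steinke and Zakynthinou (2020), and mutual information was combined with chaining by Asadi et al. (2018). The closest argument is that of Zou (2026), whose bound corresponds to the case where τ and ρ are constant. It also chains conditional probabilities, along a filtration generated by the approximate disambiguations of Alon et al. (2026). Our messages are instead sampled from the mistakes of the current predictor, in the spirit of boosting. Lemma 9 is a counterpart of the comparison between Ψ-dimensions in Ben-David et al. (1995), with a margin and with τ in place of $Q$.

## 5. Guaranteed Risk

Lemma 10 and a symmetrization give the master theorem.

**Theorem 11** *There is a universal constant $C$ with the following property. Let $\mathcal G$ be a class of functions from $\mathcal X$ into $\mathbb R^Q$, let Ψ be a distinguisher with separation index τ, and let $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\gamma>0$ and all $g\in\mathcal G$,*

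$$
R(g)\le R_{\gamma,m}(g)+C\sqrt{\frac{R(g)}m\left(d_m(\gamma)\ln\frac{e\tau}{R(g)}+\ln\frac1\delta\right)}. \tag{12}
$$

Here and below, $r\ln(1/r)$ is read as $0$ at $r=0$. Appendix B contains the proof, which gives $C<3\cdot10^6$. The risk can be removed from the right-hand side in two ways.

**Corollary 12** *On the event of Theorem 11, write $d=d_m(\gamma)$ and $\hat r=R_{\gamma,m}(g)$. Then*

$$
R(g)\le\hat r+C\sqrt{\frac{d\ln(e\tau)+\ln(1/\delta)}m} \tag{13}
$$

*and*

$$
R(g)\le\hat r+C\sqrt{\frac{\hat r}m\left(d\ln\frac{e\tau}{\hat r}+\ln\frac1\delta\right)}+\frac{C^2}m\left(d\ln\frac{e\tau m}d+\ln\frac1\delta\right). \tag{14}
$$

**Proof** The function $r\mapsto r\ln(e\tau/r)$ increases on $(0,1]$, which gives (13).

Inequality (14) is immediate if $R(g)\le\max(\hat r,d/m)$. Otherwise, let $\chi$ be the value of $(d\ln(e\tau/r)+\ln(1/\delta))/m$ at $r=\max(\hat r,d/m)$. By (12), $R(g)\le\hat r+C\sqrt{R(g)\chi}$. Thus $\sqrt{R(g)}\le\sqrt{\hat r}+C\sqrt\chi$, and $R(g)\le\hat r+C\sqrt{\hat r\chi}+C^2\chi$. ■

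For the Natarajan family, (13) can be compared directly with (1). The logarithms of $m$ and $M/\gamma$ have disappeared, $\ln^2Q$ has become $\ln Q$, and the scale has grown from $\gamma/24$ to $\gamma/2$. When the empirical margin risk vanishes, (14) gives the faster rate $d\ln(eQm/d)/m$.

Measuring capacity on the sample is an idea found in Shawe-Taylor et al. (1998) and Boucheron et al. (2000). Here it costs only a constant factor. Taking $\delta=m^{-2}$ in (13), the Borel-Cantelli lemma shows that, almost surely,

$$
\limsup_{m\to\infty}\ \sup_{g\in\mathcal G}\left(R(g)-R_{\gamma,m}(g)\right)\le0
$$

for every γ such that $d_m(\gamma)=o(m)$, even if the dimension on $\mathcal X$ is infinite.

## 6. Optimality for Every Family Ψ

We now show that no other feature of Ψ can improve Theorem 11, as soon as $d$ is an integer satisfying

$$
d\ge3\quad\text{and}\quad(3\tau)^{2^{d-2}}\ge|\Psi|. \tag{15}
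$$

Since $|\Psi|\le3^Q$, this holds for every family when $d\ge2+\log_2Q$. For the Natarajan family, it holds for all $d\ge3$.

### 6.1 Lower Bound

**Theorem 13** *There is a universal constant $c>0$ with the following property. Let Ψ be a distinguisher, let $d$ satisfy (15), let $\gamma>0$, and let $r=1/a$ for an integer $a\ge2$. There are a finite domain, a distribution $P$ and a finite class $\mathcal G$ such that:*

1. *$\Psi\text{-dim}(\Delta\mathcal G,\varepsilon)\le d$ for all $\varepsilon>0$, and $R(g)\le r$ for all $g\in\mathcal G$;*
2. *for every $m\ge1$,*
$$
\mathbb E\max_{g\in\mathcal G}\left(R(g)-R_{\gamma,m}(g)\right)\ge c\min\left(r,\sqrt{\frac{rd\ln(e\tau/r)}m}\right);
$$
3. *if $mr\le d\ln(e\tau/r)/64$, then $\mathbb E\max\{R(g):R_{\gamma,m}(g)=0\}\ge r/2$.*

The construction hides a rich family of error sets by varying the wrong category from one function to another. Daniely et al. (2015) use this device for the Natarajan dimension. We adapt it to Ψ by drawing the wrong categories from the dual solution (3).

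**Proof** Let $t=d+1$, $\beta=(a+1)\tau$ and

$$
L=\left\lfloor\frac{t\ln\beta}{4\ln(a+1)}\right\rfloor\ge1 .
$$

Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, $\ln(a+1)\le2\ln a$ and $\ln(e\tau a)\le2\ln\beta$, we get

$$
(a+1)^L\le\beta^{t/4}\quad\text{and}\quad L\ln a\ge\frac d{32}\ln\frac{e\tau}r. \tag{16}
$$

*Construction.* Let $\mathcal X=[\![1,L]\!]\times[\![1,a]\!]$, seen as $L$ blocks of $a$ points. Let $X$ be uniform and $Y=y_0$, with $y_0$ and ν as in (3). For $\omega\in[\![0,a]\!]^L$ and $l\in[\![1,L]\!]$, draw independent categories $k(\omega,l)$ from ν. With $(\mathbf e_k)$ the canonical basis of $\mathbb R^Q$, set

$$
g_\omega(l,j)=\begin{cases}2\gamma\left(\mathbf e_{y_0}+\mathbf e_{k(\omega,l)}\right)&\text{if }j=\omega_l,\\ 2\gamma\,\mathbf e_{y_0}&\text{otherwise.}\end{cases}
$$

In the first case, $g_\omega$ errs, and the components $y_0$ and $k(\omega,l)$ of $\Delta g_\omega$ equal $0$. In the second case, it is safe, and the component $y_0$ equals γ. All other components equal $-\gamma$. Each function errs on at most one point per block, so its risk is at most $r$.

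*Dimension.* Suppose that a set $T$ of $t$ points is ε-Ψ-shattered for some $\varepsilon>0$, with witnesses $(\psi_x,b_x)$. Fix $x\in T$ and choose a sign $s$ with $sb_x\ge0$. A function that realizes $s$ at $x$ has a positive margin there. It is therefore safe at $x$, and we have $\psi_x(y_0)=s$ and $\varepsilon+sb_x\le\gamma$. The threshold $\varepsilon-sb_x$ of the opposite sign then exceeds $-\gamma$. So a function that realizes $-s$ errs at $x$, with a wrong category that $\psi_x$ separates from $y_0$.

Consequently, the following event $\mathcal E_U$ occurs for every $U\subset T$: some $g_\omega$ has exactly $U$ as its set of errors in $T$, and at each $x\in U$ its wrong category is separated from $y_0$ by $\psi_x$.

Now fix $T$ and $(\psi_x)_{x\in T}$. At most $(a+1)^{L-|U|}$ vectors ω have $U$ as their set of errors in $T$. By (3), $\mathbb P(\mathcal E_U)\le(a+1)^L\beta^{-|U|}$. Distinct sets $U$ involve disjoint sets of vectors ω, so these events are independent. By (16),

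$$
\mathbb P\Big(\bigcap_{U\subset T}\mathcal E_U\Big)\le\left((a+1)^L\beta^{-t/2}\right)^{2^t}\le\beta^{-t2^{t-2}}.
$$

There are at most $(aL|\Psi|)^t$ choices of $T$ and $(\psi_x)$. Since $\beta\ge3$ and $t\ge4$, we have $aL<\beta^2t/4\le\beta^{2^{t-3}}$. By (15), $|\Psi|\le\beta^{2^{t-3}}$. The union bound is thus strictly less than $1$. We fix a draw for which no set of $t$ points is shattered, which proves the first statement.

*Deviations.* Let $n_x$ be the number of occurrences of $x$ in the sample. It is binomial, with mean $\mu=m/(aL)$ and success probability at most $1/2$. Optimizing ω block by block gives

$$
\max_g\left(R(g)-R_{\gamma,m}(g)\right)=\frac1m\sum_{l=1}^L\max_j\left(\mu-n_{(l,j)}\right)_+ .
$$

Let $h=\min\left(\mu,\frac13\sqrt{\mu\ln a}\right)$. We claim that $\mathbb P(n_x\le\mu-h)\ge e^{-27}/a$. If $\mu\ge12+\frac49\ln a$, this follows from Lemma 18 with $\xi^2\mu=3+\frac19\ln a$. Otherwise, $\mathbb P(n_x=0)\ge e^{-2\mu}\ge e^{-24}/a$.

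By Lemma 19, each block contains a point with $n_x\le\mu-h$ with probability at least $c_0=1-\exp(-e^{-27})$. The expected maximum is therefore at least

$$
\frac{c_0Lh}m=c_0\min\left(r,\frac13\sqrt{\frac{rL\ln a}m}\right),
$$

and (16) gives the second statement.

Under the hypothesis of the third statement, (16) gives $\mu\le\frac12\ln a$, so $\mathbb P(n_x=0)\ge1/a$. By Lemma 19, each block contains an unobserved point with probability at least $1-1/e$. Choose ω with one such error in each of these blocks and no other error. Its empirical margin risk is zero, and its expected risk is at least $r/2$. ■

Together, the two theorems determine the worst-case deviation.

**Corollary 14** *Let $d$ satisfy (15). For all $\gamma>0$, $r\in(0,1]$ and $m\ge1$,*

$$
\sup_{\mathcal G,P}\ \mathbb E\sup_{g:\,R(g)\le r}\left(R(g)-R_{\gamma,m}(g)\right)_+\ \asymp\ \min\left(r,\sqrt{\frac{rd\ln(e\tau/r)}m}\right).
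$$

*The outer supremum is over all domains, distributions and classes with $\Psi\text{-dim}(\Delta\mathcal G,\gamma/2)\le d$, and the implied constants are universal. In particular, a collection of distinguishers admits a common bound of order $\sqrt{d/m}$, valid for all $d$ and $m$, if and only if their separation indices are bounded.*

**Proof** The deviation is at most $r$. For the other upper bound, replace $R(g)$ by $r$ under the root in (12), using monotonicity, and integrate over δ. For the lower bound, apply Theorem 13 with $a=\max(2,\lceil1/r\rceil)$, which satisfies $r/2\le1/a\le r$. The last assertion follows from (13) and from the lower bound with $r=1$ and large $d$ and $m$. ■

### 6.2 Discussion

*A reduction to the bi-class case does not give Theorem 11.* Such a reduction applies a bi-class bound to the partial class of Lemma 9. It pays $D\ln(e/r)$, where $D$ is the VC dimension of that class. In the construction above with $a=2$, the $L$ points $(l,1)$ are shattered, so $D$ can be as large as $d\ln(e\tau)/32$. Even with optimal results at both steps, one thus obtains $d\ln(e\tau)\ln(e/r)$ instead of $d\ln(e\tau/r)$. At $r=1/\tau$, the loss is a factor of order $\ln\tau$.

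*The scale $\gamma/2$ cannot be increased.* Let $X$ be uniform on $[0,1]$ and $Y=1$. For each finite set $S$, let $g_S$ equal $2\gamma\mathbf e_1$ on $S$ and $0$ elsewhere. For $k\ne l$ we always have $\Delta g_k(x)+\Delta g'_l(x)\le\gamma$, so every γ-Ψ-dimension vanishes at every scale above $\gamma/2$. Yet taking $S$ to be the sample gives $R(g_S)=1$ and $R_{\gamma,m}(g_S)=0$.

*A condition such as (15) is needed.* Let Ψ consist of the mappings that take the value $1$ once and the value $-1$ exactly $s$ times. Then $\tau=(Q-1)/s$ and $|\Psi|=Q\binom{Q-1}s\le(3\tau)^{2s}$, so (15) holds when $2^d\ge8s$. Suppose instead that $2^d\le s$. Shattering $d+1$ points with the graph family requires at most $2^d$ categories of sign $-1$ at each point, so these points are also shattered with Ψ. A class of γ-Ψ-dimension at most $d$ then obeys Theorem 11 with $\tau=1$. For these families, when τ is large, (15) locates the threshold on $d$ to within an additive constant.

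## 7. Application to the Multi-Class SVMs

Let Φ map $\mathcal X$ into a Hilbert space. An M-SVM without biases computes $h_{\mathbf w}(x)=(\langle w_k,\Phi(x)\rangle)_{1\le k\le Q}$ and penalizes $\|\mathbf w\|^2=\sum_k\|w_k\|^2$. Let $\hat\Lambda=\max_{i\le m}\|\Phi(X_i)\|$.

**Corollary 15** *With probability at least $1-\delta$, inequality (12) holds for all the functions $h_{\mathbf w}$ and all $\gamma>0$, with $\tau=Q-1$ and with $d_m(\gamma)$ replaced by $1+2\|\mathbf w\|^2\hat\Lambda^2/\gamma^2$.*

**Proof** By homogeneity and the uniformity in γ, it suffices to treat the class $\|\mathbf w\|\le1$. We use the Natarajan family and the standard averaging argument (see Bartlett and Shawe-Taylor, 1999).

Suppose that $n$ sample points $x_i$ are shattered at scale $\gamma/2$, with pairs of categories $(k_i,l_i)$ and biases $b_i$. Let $v_i=(\mathbf e_{k_i}-\mathbf e_{l_i})\otimes\Phi(x_i)$. For each sign vector $s$, some $\mathbf w$ satisfies $s_i\langle\mathbf w,v_i\rangle\ge\gamma+2s_ib_i$ for all $i$. Summing over $i$ and averaging over $s$ gives

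$$
n\gamma\le\mathbb E\Big\|\sum_is_iv_i\Big\|\le\sqrt{2n}\,\hat\Lambda .
$$

Hence $n\le2\hat\Lambda^2/\gamma^2$, and Theorem 11 applies. ■

Bounds for this penalty with a polylogarithmic dependence on $Q$ and $m$ were obtained by Lei et al. (2019). Corollary 15 has the form of the tight bi-class bound of Larsen and Schalburg (2025). The only price of the $Q$ categories is a factor $Q-1$ inside the logarithm.

## 8. Conclusions and Open Questions

We have determined the order of the best guaranteed risk that a γ-Ψ-dimension can provide, at every sample size and every risk level, under condition (15). The family Ψ matters only through its separation index. The choice of a decomposition scheme for the analysis therefore reduces to minimizing $d\ln(e\tau/r)$.

Two questions remain. The first is to reduce the constant $C$ enough for numerical model selection. The second is to find the exact cost of a very large family Ψ at the small dimensions excluded by (15), where Theorem 11 holds but need not be tight.

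## Appendix A. Technical Lemmas

The first lemma is a form of the ε-net theorem for partial classes (Bourneuf et al., 2025). Its proof extends the random set only with points on the opposite side of the partial concept, so that the ordinary Sauer-Shelah lemma applies. Høgsgaard (2026) uses a similar device.

**Lemma 16** *Consider a partial class on $M$ of VC dimension at most $d$, containing the pair $(M,\emptyset)$. For $U\subset M$, let $\phi(U)=\max\{|H_0|:U\subset H_1\}$, the maximum being over its pairs. If $U$ contains each element of $M$ independently with probability $\lambda\in(0,1)$, then for all $\eta\in(0,1)$,*

$$
\mathbb E\,\phi(U)\le\eta|M|+\frac{d\ln(1/\eta)}\lambda .
$$

**Proof** For each $U$, fix a maximizing pair $(H_1(U),H_0(U))$. Let $\mathsf p(U)=\lambda^{|U|}(1-\lambda)^{|M|-|U|}$ and $\theta=\lambda/(1-\lambda)$. For $S\subset H_0(U)$, we have $\mathsf p(U)\theta^{|S|}=\mathsf p(U\cup S)$. Therefore

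$$
\mathbb E(1+\theta)^{\phi(U)}=\sum_U\sum_{S\subset H_0(U)}\mathsf p(U\cup S)=\sum_{T\subset M}\mathsf p(T)\,|\mathcal U_T|,
$$

where $\mathcal U_T=\{U\subset T:T\setminus U\subset H_0(U)\}$. A set shattered by the set system $\mathcal U_T$ is also shattered by the partial class. By the Sauer-Shelah lemma (Sauer, 1972),

$$
|\mathcal U_T|\le\sum_{i\le d}\binom{|T|}i\le\eta^{-d}(1+\eta)^{|T|}.
$$

Since $1+\theta\ge e^\lambda$, we obtain $\mathbb Ee^{\lambda\phi(U)}\le\eta^{-d}(1+\eta\lambda)^{|M|}$. Jensen's inequality concludes the proof. ■

**Lemma 17** *Let $u\ge0$, and let α be uniform on a subset of $\{-1,1\}^n$ with at least $2^ne^{-u}$ elements. Every message $W$ satisfies*

$$
\mathbb E\sum_{i=1}^n\mathbb E[\alpha_i\mid W]^2\le2\left(u+\mathrm I(\alpha;W)\right).
$$

**Proof** By Pinsker's inequality, a random sign of mean $x$ has entropy at most $\ln2-x^2/2$. By subadditivity of the entropy $\mathrm H$,

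$$
n\ln2-u-\mathrm I(\alpha;W)\le\mathrm H(\alpha\mid W)\le n\ln2-\frac12\,\mathbb E\sum_i\mathbb E[\alpha_i\mid W]^2 .\qquad■
$$

**Lemma 18 (Klein and Young, 2015)** *Let $Z$ be binomial with mean μ and success probability at most $1/2$. If $0<\xi\le1/2$ and $\xi^2\mu\ge3$, then $\mathbb P\left(Z\le(1-\xi)\mu\right)\ge e^{-9\xi^2\mu}$.*

**Lemma 19 (Joag-Dev and Proschan, 1983)** *The coordinates $n_x$ of a multinomial vector are negatively associated. In particular, for every set $S$ of coordinates and every real $z$,*

$$
\mathbb P(\forall x\in S,\ n_x>z)\le\prod_{x\in S}\mathbb P(n_x>z).
$$

## Appendix B. Proof of Theorem 11

Let $u=\ln(10/\delta)$ and $c_4=6(1+c_3)$. For $j\ge0$, let $K_j=2^{-j}m$ and $\ell_j=\lceil\ln(e\tau2^j)\rceil$.

Fix $2m$ examples and split them by a uniform $\alpha\in\{-1,1\}^m$, as in Section 4.3. Let $d_\alpha(\gamma)$ be the empirical dimension of the training half. We first prove that, with probability at least $1-\delta/2$, for all $j$, γ and $g$,

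$$
|A|\le K_j\ \Longrightarrow\ |A|-|N|\le c_4\sqrt{K_j\left(d_\alpha(\gamma)\ell_j+u\right)}. \tag{17}
$$

### B.1 Grouping the Values of the Margin Parameter

For an integer $s\ge0$, let $\Theta_{j,s}$ be the set of values of γ for which the largest union of $\ell_j$ γ-free sets has $s$ elements. Fix $(j,s)$ such that $\Theta_{j,s}$ is nonempty.

For $\gamma\in\Theta_{j,s}$, consider the $\ell_j$-tuples of disjoint, possibly empty, γ-free sets whose union has $s$ elements. They form a nonempty finite collection, which can only shrink as γ grows. One tuple $(T_1,\dots,T_{\ell_j})$ therefore serves for all $\gamma\in\Theta_{j,s}$. Let $T$ be its union.

For these values of γ, a γ-free set disjoint from $T$ has at most $s/\ell_j$ elements. Otherwise, substituting it for the smallest set of the tuple would enlarge the union.

### B.2 Exponential Bound

Delete the pairs of indexes that meet $T$, and let $A'$ and $N'$ be what remains of $A$ and $N$. On the remaining examples, Hypothesis 6 holds with $d=1+s/\ell_j$. For a fixed $\gamma\in\Theta_{j,s}$, apply Lemma 10 with $K=K_j$, $\rho=2^j$ and $u+\ell_j+s$ in place of $u$. Outside an event of probability at most $e^{-u-\ell_j-s}$, every $g$ with $|A'|\le K_j$ satisfies

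$$
|A'|-|N'|\le c_3\sqrt{K_j(2\ell_j+2s+u)}.
$$

The set $A'$ does not depend on γ, and $N'$ grows with γ. The exceptional events for $\gamma\in\Theta_{j,s}$ are thus nested subsets of a finite set, and their union is one of them. So the same probability bound holds for all these values at once.

If $|A|\le K_j$, then $|A\setminus A'|\le\min(s,K_j)\le\sqrt{K_js}$. Outside the exceptional event, it follows that

$$
|A|-|N|\le(1+c_3)\sqrt{K_j(2\ell_j+2s+u)}. \tag{18}
$$

### B.3 Passing to the Empirical Dimension

Paired indexes cancel in $\sum_{i\in T}\sigma_i$, which is therefore a sum of at most $s$ independent signs. Its exponential has mean at most $e^{s/2}$. By Markov's inequality, the sum is at most $3s/4+u+\ell_j$, except with probability at most $e^{-u-\ell_j-s/4}$.

In that case, $T$ contains at least $s/8-(u+\ell_j)/2$ training indexes. For $\gamma\in\Theta_{j,s}$, each set of the tuple contains at most $d_\alpha(\gamma)$ of them. Hence

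$$
s\le12\,\ell_jd_\alpha(\gamma)+4u .
$$

Substituting this in (18) gives (17). The total probability of the exceptional events is at most

$$
e^{-u}\sum_{j\ge0}e^{-\ell_j}\sum_{s\ge0}\left(e^{-s}+e^{-s/4}\right)\le5e^{-u}=\delta/2 .
$$

### B.4 Symmetrization

Let $\tilde D_m$ be an independent copy of $D_m$. The distribution of the double sample is invariant under swaps within pairs. Thus (17) holds with probability at least $1-\delta/2$ when $D_m$ is the training half and $\tilde D_m$ is the ghost half.

Let $c_5=3c_4+2$. Suppose that $D_m$ is such that some $g$ and γ satisfy

$$
mr-mR_{\gamma,m}(g)>c_5\sqrt{mr\Lambda},\qquad\text{where } r=R(g)>0,\quad\Lambda=d_m(\gamma)\ln\frac{e\tau}r+u. \tag{19}
$$

Then $mr>c_5^2\ge2$. The number $|A|$ of errors of $g$ on $\tilde D_m$ is binomial with mean $mr$. By Chebyshev's inequality, it lies within $\sqrt{2mr}\le mr$ of this mean with probability at least $1/2$.

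When it does, let $j$ be the largest integer with $K_j\ge\max(|A|,mr)$. Then $j\ge0$, $K_j\le4mr$ and $\ell_j\le2\ln(e\tau/r)$. The bound in (17) is therefore at most $3c_4\sqrt{mr\Lambda}$. On the other hand, $|N|=mR_{\gamma,m}(g)$, so

$$
|A|-|N|>(c_5-\sqrt2)\sqrt{mr\Lambda}>3c_4\sqrt{mr\Lambda}.
$$

Given any such $D_m$, (17) thus fails with probability at least $1/2$. Consequently, (19) occurs with probability at most δ. Finally, $\Lambda\le4\left(d_m(\gamma)\ln(e\tau/r)+\ln(1/\delta)\right)$, so Theorem 11 holds with $C=2c_5$. ■
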